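# Influence on the error rate of Fisher's rule for collinear normal groups: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Croux, Filzmoser and Joossens computed the second order influence function of the error rate of Fisher's discriminant rule, for normal groups with a common covariance matrix and collinear centers. We give a short proof of their formula. Given the component of an observation transverse to the line of centers, each decision boundary is a threshold on the real line, and the formula is a weighted sum of the mean squared velocities of these thresholds. Only a first derivative of the location and scatter functionals is needed, continuous at the model.

The formula holds when small contamination does not change the set of groups to which the rule assigns observations, as the original proof tacitly assumes. We show that it can fail otherwise, and give the exact correction. The asymptotic classification loss for two groups is also recovered.

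*Keywords:* Classification efficiency, Conditioning, Error rate, Fisher rule, Influence function, Multiple groups.

## 1 Introduction

A discriminant rule is built from a training sample, so an outlier in that sample affects all later classifications. The size of this effect can be measured by differentiating the error rate with respect to the amount of contamination. For an optimal rule one expects the first derivative to vanish, and the second derivative becomes the quantity of interest.

Let $H$ be the distribution of the training data, which consist of a vector in $\mathbb R^p$ and a group label in $\{1,\dots,g\}$, with $g\ge2$. Write $\pi_j(H)$ for the probability of group $j$, and $T_j(H)$ and $C_j(H)$ for the values in that group of a location functional $T$ and a scatter functional $C$. These may be the mean and covariance, or robust alternatives. With $\bar T=\sum_j\pi_jT_j$, put

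$$
\mathcal B=\sum_{j=1}^g\pi_j(T_j-\bar T)(T_j-\bar T)^t,\qquad \mathcal W=\sum_{j=1}^g\pi_jC_j .
$$

Let $V(H)$ be the leading eigenvector of $\mathcal W^{-1}\mathcal B$, scaled by $V^t\mathcal WV=1$. Fisher's rule with one discriminant function sends a new observation $X$ to the group with the smallest score

$$
D_j^2(X,H)=\{V(H)^t(X-T_j(H))\}^2-2\log\pi_j(H). \tag{1.1}
$$

For two normal groups, Efron (1975) expanded the error rate of a linear rule in the intercept and the angle of its boundary, and used the expansion to define classification efficiencies. Bull and Donner (1987) and Campbell and Donner (1989) studied efficiencies for several groups with collinear centers. At that model, Croux, Filzmoser and Joossens (henceforth CFJ; see also Croux et al 2008) obtained the second order influence function of the error rate of (1.1). This is their Proposition 2, on which their robustness and efficiency results rest. Their proof derives a closed form for the error rate, normalises the coefficients of each boundary, and establishes a lemma with five identities. It then differentiates twice, cancelling or evaluating the second derivatives of the normalised coefficients.

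A second route is to write the Hessian of the error rate as an integral over the optimal boundary. This goes back to O'Neill (1980). Setoudehtazangi and McLachlan (2026, Theorem 4.2) treat general parametric models with several groups, by localising near the boundary and introducing normal coordinates. They require transversality where three groups tie, and tail, exhaustion and integrability conditions for unbounded boundaries. A univariate version is given by Wu et al (2026). The principle that the excess error is governed by the squared displacement of the boundary is due to this literature.

Our contribution is a proof of the CFJ formula that needs neither the closed form and its lemma, nor localisation and surface integrals. We condition on the component of $X$ that carries no information about the group. A shift and a tilt of a boundary then become the same thing, namely the motion of a point on a line. The first derivative of the error rate contains a factor that vanishes at the model, so the second derivative is obtained by dividing by the amount of contamination. The two terms of the CFJ formula turn out to be the squared mean and the variance of one random variable. The argument also covers models where three scores tie on a boundary. Neither route above covers these, and there the formula can require a correction.

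Section 2 describes the model. Section 3 states the main result, its explicit form and the correction for ties. Section 4 deduces the asymptotic loss, and Section 5 concludes. The proofs are in the Appendix, and none of them uses a result of the papers just cited.

## 2 Error Rate

The observation to classify and its label, $(X,Y)$, follow a distribution $H_m$ satisfying the condition of CFJ:

**(M)** Given $Y=j$, $X$ has distribution $H_j=N(\mu_j,\Sigma)$. The matrix $\Sigma$ is non-singular, the centers are distinct and collinear, and all $\pi_j=P(Y=j)$ are positive.

We take $T$ and $C$ to be consistent, so that $T(H_j)=\mu_j$ and $C(H_j)=\Sigma$. The error rate $\mathrm{ER}(H)$ is the probability under $H_m$ that the rule (1.1), trained on $H$, does not return $Y$.

Parametrise the line of centers as

$$
\mu_j=\mu_0+u_je,\qquad\text{where}\quad v=\Sigma^{-1}e,\quad v^te=1,\quad v^t\mu_0=0,
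$$

and put $\bar u=\sum_j\pi_ju_j$ and $\lambda=\sum_j\pi_j(u_j-\bar u)^2>0$. At the model $\mathcal W^{-1}\mathcal B=\lambda ve^t$, so we may take $V(H_m)=v$. Since the eigenvalue $\lambda$ is simple, $V$ depends smoothly on the $\pi_j,T_j,C_j$ near their model values.

Call a group *active* for $H$ if its score is somewhere strictly the smallest. Label the groups so that those active for $H_m$ are $1,\dots,g'$, with $u_1<\dots<u_{g'}$. Near the model, $D_i^2-D_k^2$ is a strictly increasing affine function of $V^tX$ whenever $u_i<u_k$. The active groups therefore occupy consecutive parallel slabs, in the order of the $u_k$. Groups $j$ and $j+1$ have equal scores on the hyperplane $A_j+B_j^tX=0$, where

$$
B_j=VV^t(T_{j+1}-T_j),\qquad A_j=\log\frac{\pi_{j+1}(H)}{\pi_j(H)}-B_j^t\,\frac{T_j+T_{j+1}}2 . \tag{2.1}
$$

For $j<g'$, define the model quantities

$$
\Delta_j=u_{j+1}-u_j,\qquad \theta_j=\log\frac{\pi_{j+1}}{\pi_j},\qquad c_j=\frac{u_j+u_{j+1}}2-\frac{\theta_j}{\Delta_j},\qquad \kappa_j=\pi_j\,\phi\Big(\frac{\theta_j}{\Delta_j}-\frac{\Delta_j}2\Big),
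$$

with $\phi$ the standard normal density. At the model $B_j=\Delta_jv$, and the $j$-th boundary is $v^tX=c_j$. Finally, let $f_k(u)=\pi_k\phi(u-u_k)$. Up to a common constant, the model scores are $-2\log f_k(v^tX)$. Since $f_k'(u)=(u_k-u)f_k(u)$, we have

$$
f_j(c_j)=f_{j+1}(c_j)=\kappa_j,\qquad (f_{j+1}-f_j)'(c_j)=\kappa_j\Delta_j . \tag{2.2}
$$

## 3 Influence Functions

Fix $(x,y)$, and let $H_\varepsilon$ be the mixture of $H_m$ and a point mass at $(x,y)$, with weights $1-\varepsilon$ and $\varepsilon$. The first and second order influence functions of the error rate are the one-sided derivatives

$$
\mathrm{IF}=\frac{d}{d\varepsilon}\mathrm{ER}(H_\varepsilon)\Big|_{\varepsilon=0},\qquad \mathrm{IF2}=\frac{d^2}{d\varepsilon^2}\mathrm{ER}(H_\varepsilon)\Big|_{\varepsilon=0}.
$$

For other functionals, a dot denotes the derivative along $H_\varepsilon$ at $\varepsilon=0$. Thus $\dot A_j$ is the influence function of $A_j$. We make two conditions explicit.

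**(D)** The values of $T$ and $C$ at $H_y$, contaminated by a mass $\eta$ at $x$, are differentiable for small $\eta\ge0$, and the derivatives are continuous at $\eta=0$.

**(S)** For small $\varepsilon$, the same groups are active for $H_\varepsilon$ as for $H_m$.

Under $H_\varepsilon$ only group $y$ is contaminated, with $\eta=\varepsilon/\pi_y(H_\varepsilon)$. So $V$, $A_j$ and $B_j$ inherit the regularity in (D).

Both conditions are implicit in CFJ. Their proof takes second derivatives of the functionals, which asks more than (D), and it keeps $g'$ and the labels fixed while differentiating, which is (S). Proposition 2 shows that (S) is automatic unless three scores tie on a boundary, and gives the answer without (S).

**Proposition 1** (CFJ, Proposition 2) *Under* (M), (D) *and* (S), *we have* $\mathrm{IF}=0$ *and*

$$
\mathrm{IF2}=\sum_{j=1}^{g'-1}\frac{\kappa_j}{\Delta_j}\Big\{(\dot A_j+m_j^t\dot B_j)^2+\dot B_j^t(\Sigma-ee^t)\dot B_j\Big\}, \tag{3.1}
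$$

*where*

$$
e=\frac{\mu_{j+1}-\mu_j}{\Delta_j},\qquad m_j=\mu_0+c_je=\frac{\mu_j+\mu_{j+1}}2-\frac{\theta_j(\mu_{j+1}-\mu_j)}{\Delta_j^2}.
$$

To evaluate (3.1) for given estimators, let $\psi$ and $\Psi$ be the influence functions of $T$ and $C$ at $H_y$, evaluated at $x$. With $\delta_{y,k}$ the Kronecker symbol, we have $\dot T_k=\delta_{y,k}\psi/\pi_y$ and $\dot{\mathcal W}=\Psi$. Put

$$
G=\Sigma^{-1}-vv^t,\qquad r=\frac{u_y-\bar u}{\lambda}\,\psi-\Psi v .
$$

**Corollary 1** *Under the conditions of Proposition 1,*

$$
\begin{aligned}
\dot V&=Gr-\tfrac12(v^t\Psi v)v,\\
\dot B_j&=\Delta_j\{\dot V+(e^t\dot V)v\}+vv^t(\dot T_{j+1}-\dot T_j),\\
\dot A_j&=\frac{\delta_{y,j+1}-\delta_{y,j}}{\pi_y}-\dot B_j^t\,\frac{\mu_j+\mu_{j+1}}2-\frac{\Delta_j}2v^t(\dot T_j+\dot T_{j+1}).
\end{aligned}\tag{3.2}
$$

*Consequently*

$$
\mathrm{IF2}=\sum_{j=1}^{g'-1}\kappa_j\Big(\frac{a_j^2}{\Delta_j}+\Delta_j\,r^tGr\Big), \tag{3.3}
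$$

*with*

$$
a_j=\theta_jv^t\Psi v+\frac{\delta_{y,j+1}-\delta_{y,j}}{\pi_y}+\Big[\delta_{y,j}\Big(\frac{\theta_j}{\Delta_j}-\frac{\Delta_j}2\Big)-\delta_{y,j+1}\Big(\frac{\theta_j}{\Delta_j}+\frac{\Delta_j}2\Big)\Big]\frac{v^t\psi}{\pi_y}.
$$

Equations (3.2) are equations (3.4)–(3.6) of CFJ. By (3.3), IF2 is bounded in $x$ as soon as $\psi$ and $\Psi$ are.

Condition (S) cannot be dropped from Proposition 1. Take $p=1$, $\Sigma=1$ and centers $-1,0,1$. Let the prior $\pi_*$ of the middle group be $\exp(-1/2)$ times each of the outer priors. The three scores tie at $0$, and only the outer groups are active. Use means and variances, and contaminate the middle group at $x=0$. By symmetry, the right side of (3.1) is zero. However, $\mathcal W=1-\varepsilon$, and the middle group now wins on $(-h,h)$, where

$$
h=\frac\varepsilon2+(1-\varepsilon)\log\Big(1+\frac{\varepsilon}{(1-\varepsilon)\pi_*}\Big).
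$$

The error rate increases by $2\pi_*\int_0^h\phi(u)(\exp(u)-1)\,du$. Hence $\mathrm{IF2}=2\pi_*\phi(0)(1/2+1/\pi_*)^2>0$.

To describe the general case, note that two groups with $u_i<u_k$ have equal scores when $V^tX$ equals

$$
w_{i,k}=\frac{V^t(T_i+T_k)}2-\frac{\log\{\pi_k(H)/\pi_i(H)\}}{V^t(T_k-T_i)} .
$$

For each $j<g'$, list the groups whose model score is minimal on the $j$-th boundary, by increasing $u_k$, as $j=k_0,k_1,\dots,k_{q_j}=j+1$. For $1\le l\le q_j$, put

$$
d_{jl}=u_{k_l}-u_{k_{l-1}},\qquad \omega_{jl}=\min_{\beta\ge l}\,\max_{\alpha<l}\,\dot w_{k_\alpha,k_\beta}.
$$

**Proposition 2** *Assume* (M) *and* (D). *If all* $q_j=1$, *then* (S) *holds. For arbitrary* $q_j$, *with all derivatives in* $\varepsilon$ *taken from the right,* $\mathrm{IF}=0$ *and* $\mathrm{IF2}$ *equals the right side of* (3.1) *plus*

$$
\sum_{j=1}^{g'-1}\kappa_j\sum_{l=1}^{q_j}d_{jl}\,(\omega_{jl}-\dot w_{j,j+1})^2 . \tag{3.4}
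$$

The extra term is the cost of a boundary splitting into several boundaries that move at different speeds.

## 4 Asymptotic Relative Classification Efficiencies

Let $\xi$ collect the functionals $\pi_j,T_j,C_j$, and let $\xi_0=\xi(H_m)$. Let $\hat\xi_n$ be the estimate from a training sample of size $n$ drawn from $H_m$, and $\mathrm{ER}_n$ the error rate of the resulting rule. As in CFJ, we assume

**(R)** $\sqrt n(\hat\xi_n-\xi_0)$ converges in law to $N(0,\Gamma)$ and $n\,\mathrm{Cov}(\hat\xi_n)\to\Gamma$, where $\Gamma=E[\dot\xi\dot\xi^t]$.

Expectations of influence functions are taken over $(x,y)\sim H_m$. The relative classification efficiency of two procedures is the inverse ratio of their asymptotic losses, which the next result provides.

**Proposition 3** (CFJ, Propositions 3 and 4) *Assume* (M), (R), *and* (D) *for almost all* $(x,y)$. *If all* $q_j=1$, *as is always the case for two groups, then*

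$$
\text{A-Loss}:=\lim_{n\to\infty}nE[\mathrm{ER}_n-\mathrm{ER}(H_m)]=\tfrac12E[\mathrm{IF2}]. \tag{4.1}
$$

*For* $g=2$ *and affine equivariant* $T$ *and* $C$, *with* $\Delta=\Delta_1$ *and* $\theta=\theta_1$, *this equals*

$$
\begin{aligned}
\frac{\phi(\theta/\Delta-\Delta/2)}{2\pi_2\Delta}\Big\{&1+\Big(p-1+\frac{\Delta^2}4+\frac{\theta^2}{\Delta^2}+(\pi_1-\pi_2)\theta\Big)\mathrm{ASV}(T_1)\\
&+\pi_1\pi_2\theta^2\,\mathrm{ASV}(C_{11})+(p-1)\pi_1\pi_2\Delta^2\,\mathrm{ASV}(C_{12})\Big\}.
\end{aligned}\tag{4.2}
$$

*Here the asymptotic variances are the second moments, at* $N(0,I_p)$, *of the influence functions of a component of* $T$ *and of a diagonal and an off-diagonal entry of* $C$.

## 5 Conclusions

For normal groups with a common covariance matrix and collinear centers, conditioning reduces the influence calculation to one dimension. Each boundary contributes the slope of a difference of densities, multiplied by the mean squared velocity of a threshold. This explains the form of the CFJ formula, its non-negativity, and why it contains only first order influence functions of the estimators. It also shows what must be added when contamination activates a new group. Collinearity is what makes the transverse component independent of the label. For other configurations of centers, we refer to the boundary integrals cited in the Introduction.

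## Appendix

**Proof of Proposition 1:** Write $X=Ue+Z$, with $U=v^tX$. Given $Y=k$, the variables $U\sim N(u_k,1)$ and $Z\sim N(\mu_0,\Sigma-ee^t)$ are jointly normal with covariance $\Sigma v-e=0$. The law of $Z$ does not involve $k$, so $Z$ is independent of $(U,Y)$.

For small $\varepsilon$ we have $B_j^te>0$. Given $Z$, the $j$-th boundary of the rule trained on $H_\varepsilon$ is therefore the threshold $U=\tau_j(\varepsilon)$ defined by

$$
A_j+B_j^t(\tau_je+Z)=0, \tag{A.1}
$$

and $\tau_j(0)=c_j$. By (S), the rule returns $j$ when $\tau_{j-1}<U<\tau_j$, where $\tau_0=-\infty$ and $\tau_{g'}=\infty$. Hence

$$
1-\mathrm{ER}(H_\varepsilon)=E\sum_{j=1}^{g'}\int_{\tau_{j-1}}^{\tau_j}f_j(u)\,du . \tag{A.2}
$$

Since $\tau_j$ is affine in $Z$, (D) gives $|\tau_j'(\varepsilon)|\le K(1+\|Z\|)$ for a constant $K$ and all small $\varepsilon$. The $f_j$ are bounded, so we may differentiate under the expectation:

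$$
\frac d{d\varepsilon}\mathrm{ER}(H_\varepsilon)=\sum_{j=1}^{g'-1}E\big[(f_{j+1}-f_j)(\tau_j(\varepsilon))\;\tau_j'(\varepsilon)\big]. \tag{A.3}
$$

By (2.2), the first factor vanishes at $\varepsilon=0$, so $\mathrm{IF}=0$. Now divide (A.3) by $\varepsilon$ and let $\varepsilon\downarrow0$. The $f_j$ are Lipschitz, so the integrands are dominated by a multiple of $(1+\|Z\|)^2$, and (2.2) gives

$$
\mathrm{IF2}=\sum_{j=1}^{g'-1}\kappa_j\Delta_j\,E[\dot\tau_j^{\,2}]. \tag{A.4}
$$

Differentiating (A.1) at $\varepsilon=0$ gives $-\Delta_j\dot\tau_j=\dot A_j+\dot B_j^t(c_je+Z)$. This variable has mean $\dot A_j+m_j^t\dot B_j$ and variance $\dot B_j^t(\Sigma-ee^t)\dot B_j$, so (A.4) is (3.1). □

**Proof of Corollary 1:** Note that $Ge=0$ and $G\Sigma=I_p-ve^t$. Let $\ell$ be the leading eigenvalue of $\mathcal W^{-1}\mathcal B$, and multiply $\mathcal BV=\ell\,\mathcal WV$ by the fixed matrix $G$. Since $\sum_k\pi_k(T_k-\bar T)=0$, this gives, at $H_\varepsilon$,

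$$
\sum_{k=1}^g\pi_k\,[G(T_k-\mu_0)]\,(T_k-\bar T)^tV=\ell\,[G\mathcal WV].
$$

The factors in square brackets vanish at $\varepsilon=0$, so only they need to be differentiated. We get $(u_y-\bar u)G\psi=\lambda G(\Psi v+\Sigma\dot V)$, that is, $\dot V=Gr+(e^t\dot V)v$. Differentiating $V^t\mathcal WV=1$ gives $e^t\dot V=-v^t\Psi v/2$. This proves the first line of (3.2). The other two lines are the product rule applied to (2.1).

It follows that $e^t\dot B_j=-\Delta_jv^t\Psi v+v^t(\dot T_{j+1}-\dot T_j)$. As $m_j=(\mu_j+\mu_{j+1})/2-\theta_je/\Delta_j$, we obtain $\dot A_j+m_j^t\dot B_j=a_j$. Moreover, $\dot B_j$ equals $\Delta_jGr$ plus a multiple of $v$. Since $(\Sigma-ee^t)v=0$ and $G(\Sigma-ee^t)G=G$, the second term in the braces of (3.1) is $\Delta_j^2\,r^tGr$. □

**Proof of Proposition 2:** Group $k$ has strictly the smallest score exactly when

$$
\max_{i:\,u_i<u_k}w_{i,k}<V^tX<\min_{i:\,u_i>u_k}w_{k,i},
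$$

where an empty maximum is $-\infty$ and an empty minimum is $+\infty$. A strict inequality between the two ends, in either direction, persists near the model. So active groups stay active, and a group whose model score is nowhere minimal stays inactive and can be discarded. Any other group is minimal only on a boundary, since a tie inside a slab would make it win on one side of the tie. If all $q_j=1$ there is no such group, and (S) holds.

In general, for small $\varepsilon$ and $V^tX$ near $c_j$, only $k_0,\dots,k_{q_j}$ compete. The winner is among $k_l,\dots,k_{q_j}$ when one of these groups beats all of $k_0,\dots,k_{l-1}$. This happens when $V^tX$ exceeds

$$
s_{jl}(\varepsilon)=\min_{\beta\ge l}\,\max_{\alpha<l}\,w_{k_\alpha,k_\beta}(H_\varepsilon),
$$

an expression of the min-max form familiar from isotonic regression. All the $w_{k_\alpha,k_\beta}$ equal $c_j$ at $\varepsilon=0$, so $\dot s_{jl}=\omega_{jl}$.

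The function $s_{jl}$ is Lipschitz, and its right derivative at $\varepsilon$ is the derivative of some $w_{k_\alpha,k_\beta}$ that agrees with it at $\varepsilon$. Any of these finitely many functions that agrees with $s_{jl}$ at arbitrarily small $\varepsilon>0$ has derivative $\omega_{jl}$ at zero. By (D), the right derivative of $s_{jl}$ is therefore continuous at zero.

Steps (A.2)–(A.4) now apply, with right derivatives, to the retained groups and the thresholds $(s_{jl}-V^tZ)/(V^te)$. An inactive group contributes an empty interval to (A.2), and all $f_{k_l}(c_j)$ equal $\kappa_j$. We obtain $\mathrm{IF}=0$ and

$$
\mathrm{IF2}=\sum_j\kappa_j\sum_ld_{jl}\,E[(\omega_{jl}-R_j)^2],\qquad R_j=\dot V^t(c_je+Z).
$$

The solution of (A.1) is $\tau_j=(w_{j,j+1}-V^tZ)/(V^te)$, so the right side of (3.1) equals $\sum_j\kappa_j\Delta_jE[(\dot w_{j,j+1}-R_j)^2]$. Since $\sum_ld_{jl}=\Delta_j$, the difference between the two sums is (3.4), provided that

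$$
\sum_ld_{jl}(\omega_{jl}-\dot w_{j,j+1})=0 . \tag{A.5}
$$

To prove (A.5), put $b_k=V^tT_k$ and $\gamma_k=b_k^2/2-\log\pi_k$, both evaluated at $H_\varepsilon$. Then $(b_k-b_i)w_{i,k}=\gamma_k-\gamma_i$. All cut points $s_{jl}$ between two consecutive active groups $i,k$ of $H_\varepsilon$ equal $w_{i,k}$. As $j$ and $j+1$ are active, telescoping gives

$$
\sum_l(b_{k_l}-b_{k_{l-1}})(s_{jl}-w_{j,j+1})=0 .
$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ yields (A.5). □

**Proof of Proposition 3:** For (4.1) we follow the Taylor argument of Efron and CFJ, and justify taking expectations. When all $q_j=1$, the first paragraph of the preceding proof shows that the active groups are the same for all $\xi$ near $\xi_0$. By (A.2), the error rate is then smooth in $\xi$, because the derivatives of the integrand are bounded by polynomials in $\|Z\|$. Its gradient vanishes at $\xi_0$, as in (A.3). If $J$ is its Hessian there, then $\mathrm{IF2}=\dot\xi^tJ\dot\xi$.

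Put $S_n=\sqrt n(\hat\xi_n-\xi_0)$. Then $n\{\mathrm{ER}_n-\mathrm{ER}(H_m)\}=\frac12S_n^tJS_n+o_p(1)$. Since error rates are bounded, the left side is bounded in absolute value by a constant times $\|S_n\|^2$.

By (R), the $S_n$ are tight with bounded covariances, hence bounded in $L^2$. Thus $ES_n\to0$ and $E\|S_n\|^2\to\operatorname{tr}\Gamma$. Together with convergence in law, this makes $\|S_n\|^2$ uniformly integrable. The limit in (4.1) is therefore $\frac12\operatorname{tr}(J\Gamma)=\frac12E[\mathrm{IF2}]$.

For (4.2), equivariance lets us take $\Sigma=I_p$ and $e=v=(1,0,\dots,0)^t$. It also shows that $\psi$ is an odd and $\Psi$ an even function of $x-\mu_y$, which is standard normal and independent of $y$. In addition, $(\delta_{y,2}-\delta_{y,1})/\pi_y$ has mean zero. So all cross terms in $a_1^2$ and $r^tGr$ have mean zero. Using $\lambda=\pi_1\pi_2\Delta^2$ and the symmetry between coordinates, we find

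$$
\begin{aligned}
E[a_1^2]&=\theta^2\mathrm{ASV}(C_{11})+\frac1{\pi_1\pi_2}\Big\{1+\Big(\frac{\Delta^2}4+\frac{\theta^2}{\Delta^2}+(\pi_1-\pi_2)\theta\Big)\mathrm{ASV}(T_1)\Big\},\\
E[r^tGr]&=(p-1)\Big\{\frac{\mathrm{ASV}(T_1)}{\pi_1\pi_2\Delta^2}+\mathrm{ASV}(C_{12})\Big\}.
\end{aligned}
$$

Substitution in (3.3) and (4.1) gives (4.2). □

## References

Bull, S. B. and Donner, A. (1987), "The efficiency of multinomial logistic regression compared with multiple group discriminant analysis," *Journal of the American Statistical Association*, 82, 1118–1122.

Campbell, M. K. and Donner, A. (1989), "Classification efficiency of multinomial logistic regression relative to ordinal logistic regression," *Journal of the American Statistical Association*, 84, 587–591.

Croux, C., Filzmoser, P., and Joossens, K. (CFJ), "Robust linear discriminant analysis for multiple groups: influence and classification efficiencies," manuscript, K. U. Leuven and Vienna University of Technology.

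— (2008), "Classification efficiencies for robust linear discriminant analysis," *Statistica Sinica*, 18, 581–599.

Efron, B. (1975), "The efficiency of logistic regression compared to normal discriminant analysis," *Journal of the American Statistical Association*, 70, 892–898.

O'Neill, T. J. (1980), "The general distribution of the error rate of a classification procedure with application to logistic regression discrimination," *Journal of the American Statistical Association*, 75, 154–160.

Setoudehtazangi, F. and McLachlan, G. J. (2026), "Informative label missingness in multiclass classification: information geometry and excess risk," arXiv:2608.30561.

Wu, J., Wang, Y.-G., and McLachlan, G. J. (2026), "Semi-supervised classification with informative missing labels in Weibull mixture models," arXiv:2609.00774.
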